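\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\kl}[2]{\mathsf{D}(#1\,\|\,#2)}

\begin{document}

\title{Sharp Pointwise Bounds on the Capacity-Achieving Output of the Binomial Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the capacity-achieving output $P_{Y^\ast}$ of the binomial channel with the Beta-binomial output $P_{Y_r}$ of the $\mathrm{Beta}(1/2,1/2)$ input. Baniasadi, Favano, Barletta, and Dytso bounded the ratio $P_{Y^\ast}/P_{Y_r}$ from above by about $43.5$ and asked for sharper non-asymptotic estimates.

We find the best constants on both sides. For every number of trials $n$ and every output,
$4/17\le P_{Y^\ast}/P_{Y_r}<\sqrt{2e}$.
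The lower constant is attained at $n=2$, and the upper constant is approached as $n\to\infty$. The main step shows that $P_{Y^\ast}$ never exceeds $e^{-C(n)}$ times the maximized likelihood, where $C(n)$ is the capacity. Up to a factor $1.1$, the same inequality holds for every one-parameter exponential family whose input set is a compact subset of the interior of the natural parameter space. With two parameters, no universal factor exists. We also show that $\kl{P_{Y_r}}{P_{Y^\ast}}$ and $\chi^2(P_{Y^\ast}\|P_{Y_r})$, previously bounded by $O(1/\log n)$, have exact order $n^{-1/2}$.
\end{abstract}

\section{Introduction}
The binomial channel with $n$ trials maps an input $x\in[0,1]$ to an output with law
\begin{equation}
W_x(y)=\binom ny x^y(1-x)^{n-y},\qquad y\in\{0,\dots,n\}.
\end{equation}
Write $C(n)$ for its capacity, and $P_{X^\ast}$ and $P_{Y^\ast}$ for the optimal input and output. The usual explicit substitute for $P_{Y^\ast}$ is the output of the Jeffreys prior $X_r\sim\mathrm{Beta}(1/2,1/2)$,
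\begin{equation}
P_{Y_r}(y)=a_ya_{n-y},\qquad a_k=4^{-k}\binom{2k}{k}.
\end{equation}
This paper determines how far the ratio $R_n(y)=P_{Y^\ast}(y)/P_{Y_r}(y)$ can be from one.

Xie and Barron \cite{XB97} proved that $C(n)=\frac12\log\frac{n\pi}{2e}+o(1)$. They also showed that the Jeffreys mixture has excess redundancy and excess regret at the boundary \cite{XB97,XB00}. Zieder \emph{et al.} \cite{ZFBD} proved that $P_{X^\ast}$ is unique, finitely supported and symmetric, with mass at $0$ and $1$. They computed it for $n\le3$.

Baniasadi \emph{et al.} \cite[Thm.~3]{BFBD} then showed that $R_n(y)\le1/c_\star$ with $c_\star\approx0.023$, and that $\kl{P_{Y_r}}{P_{Y^\ast}}\le17/\log\frac{n\pi}{2e}$ for $n\ge444$. These two estimates drive their lower bound on the support size of $P_{X^\ast}$; see also \cite{FBZBD}. Sharper non-asymptotic estimates of $R_n$ are among their open questions. We know of no earlier positive lower bound on $R_n$ that is uniform in $n$ and $y$.

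For the Gaussian channel with amplitude constraint $A\ge1$, Wang \emph{et al.} \cite{WBD} bounded the optimal output density by $e/(2A)$. Later work on the Gaussian and Poisson channels gives much finer information about the support \cite{FBD,Heat,Poisson}. Our question is of a different kind, because the extreme values of $R_n$ occur at the boundary and at small $n$.

Two ideas are borrowed. Bounding a mixture from below around its peak appears, for Gaussian noise, in \cite{WBD}. Our auxiliary output is a binomial version of Cheraghchi's digamma distribution \cite{Cher}.

\subsection{Main Contributions and Outline}
The main result is Theorem~\ref{thm:ratio}: the infimum of $R_n(y)$ over all $n$ and $y$ is $4/17$, and the supremum is $\sqrt{2e}$. Thus the best possible value of $c_\star$ is $(2e)^{-1/2}\approx0.429$.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:main} states the results. They include a two-sided comparison of $P_{Y^\ast}$ with the maximized likelihood and the exact order of the two divergences. Section~\ref{sec:peak} proves an inequality for the peak of an optimal mixture in a one-parameter exponential family, and gives a counterexample with two parameters. The remaining proofs are in Section~\ref{sec:proofs}.

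\subsection{Notation}
Logarithms are natural, $\psi$ is the digamma function, $d(\cdot\|\cdot)$ is the binary relative entropy, and $\bar x=1-x$. We set $0\log0=0\,\psi(0)=0$. Under $\E_x$ we have $Y\sim\mathrm{Bin}(n,x)$ and $S\sim\mathrm{Bin}(n-1,x)$. Put
\begin{equation}
M(y)=\max_xW_x(y)=W_{y/n}(y),\qquad q=e^{C(n)}P_{Y^\ast},\qquad u=\log\frac Mq,\qquad g_x=\log\frac q{W_x},
\end{equation}
and
\begin{equation}
s_n=\frac1{\sqrt{2e}\,a_n},\qquad \tilde s_n=s_n+2-\sqrt{2/e}.
\end{equation}
Recall that $a_n$ decreases, that $a_n\le(\pi n)^{-1/2}$, and that $a_n\sqrt{\pi n}\to1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{KKT Conditions}
For any function $h$ and any $x\in(0,1)$, we have the classical identities
\begin{align}
\E_xh(Y)&=\bar x\,\E_xh(S)+x\,\E_xh(S+1),\label{eq:split}\\
\frac{d}{dx}\E_xh(Y)&=\frac{\E_x[(Y-nx)h(Y)]}{x\bar x}=n\,\E_x[h(S+1)-h(S)].\label{eq:stein}
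\end{align}
The last equality is Stein's identity for the binomial law.

The KKT conditions state that $\kl{W_x}{P_{Y^\ast}}\le C(n)$ on $[0,1]$, with equality on $\supp(P_{X^\ast})$ \cite[Lem.~1]{BFBD}. In particular, $q>0$. By the results of \cite{ZFBD} recalled above,
\begin{equation}\label{eq:ends}
q(0)=q(n)=1,\qquad q(y)=q(n-y).
\end{equation}

\begin{lemma}\label{lem:kkt}
For $x\in(0,1)$, the sequence $g_x$ is convex and $\E_xg_x(Y)\ge0$. If also $x\in\supp(P_{X^\ast})$, then
\begin{equation}\label{eq:shift}
\E_xg_x(Y)=\E_xg_x(S)=\E_xg_x(S+1)=0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The sequence $q(y)/\binom ny$ is log-convex by the Cauchy--Schwarz inequality, so $g_x$ is convex. By the KKT conditions, the function
\[
t\mapsto\E_tg_t(Y)=\E_tg_x(Y)-n\,d(t\|x)
\]
is nonnegative and vanishes on the support. At an interior support point $t=x$, its derivative also vanishes. Now apply \eqref{eq:split} and \eqref{eq:stein}.
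\end{IEEEproof}

\subsection{Gamma Function Estimates}
We use the following standard consequences of Binet's formula \cite[Ch.~5]{DLMF}. For $t>0$,
\begin{gather}
t(\log t-\psi(t))=\frac12+\frac1{12t}-\vartheta(t),\quad\text{with $\vartheta$ positive and decreasing},\label{eq:binet}\\
0<\psi(t+\tfrac12)-\log t<\frac1{24t^2},\qquad
t\psi'(t)>1+\frac1{2t}+\frac1{6t^2}-\frac1{30t^4}.\label{eq:psi}
\end{gather}
Define
\begin{equation}
\gamma(t)=\frac{\sqrt{2\pi}\,t^te^{-t}}{\Gamma(t+\frac12)},\qquad
\beta(t)=\frac{\sqrt{2\pi e}\,e^{t\psi(t)-t}}{\Gamma(t+\frac12)}.
\end{equation}
Both tend to $1$ as $t\to\infty$. By \eqref{eq:psi}, $\gamma$ is decreasing. The function $\beta$ is increasing on $[1,\infty)$, since there
\[
(\log\beta)'(t)=\psi(t)+t\psi'(t)-1-\psi(t+\tfrac12)>\frac1{24t^2}-\frac1{30t^4}>0.
\]
Direct substitution gives $M(y)/P_{Y_r}(y)=\sqrt e\,s_n\,\gamma(y)\gamma(n-y)/\gamma(n)$. Since $\gamma(1)^2=8/e^2$,
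\begin{equation}\label{eq:MP}
\sqrt e\,s_n\le\frac{M(y)}{P_{Y_r}(y)}\le8e^{-3/2}s_n,\qquad 1\le y\le n-1.
\end{equation}

\subsection{An Auxiliary Output}
Let
\begin{equation}
q_0(y)=\binom ny\exp\bigl(y\psi(y)+(n-y)\psi(n-y)-n\psi(n)\bigr).
\end{equation}
Then $q_0(0)=q_0(n)=1$. For $1\le y\le n-1$, the monotonicity of $\beta$ and \eqref{eq:binet} give
\begin{gather}
q_0(y)=s_nP_{Y_r}(y)\frac{\beta(y)\beta(n-y)}{\beta(n)}\le s_nP_{Y_r}(y),\label{eq:q0P}\\
\log\frac{M(y)}{q_0(y)}\le\frac12+\frac1{12}\Bigl(\frac1y+\frac1{n-y}-\frac1n\Bigr).\label{eq:q0M}
\end{gather}

\begin{lemma}\label{lem:q0}
For $x\in(0,1)$,
\begin{equation}\label{eq:r}
\E_x\log\frac{q_0(Y)}{W_x(Y)}=r(x)+r(\bar x),\qquad
r(x):=nx\int_x^1\frac{(1-t)^{n-1}}t\,dt=nx\sum_{j\ge n}\frac{\bar x^j}j.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $x\mapsto\E_x\psi(S+1)$ equals $\psi(n)$ at $x=1$. By \eqref{eq:stein} with $n-1$ trials, its derivative is $(1-\bar x^{n-1})/x$. Hence
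\[
\E_x[Y\psi(Y)]=nx\,\E_x\psi(S+1)=nx\psi(n)+nx\log x+r(x).
\]
Add the same formula for $n-Y$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{The Best Constants for the Output Ratio}
\begin{theorem}\label{thm:ratio}
For all $n\ge1$ and $y\in\{0,\dots,n\}$,
\begin{equation}
\frac4{17}\le\frac{P_{Y^\ast}(y)}{P_{Y_r}(y)}<\sqrt{2e}.
\end{equation}
Equality holds on the left exactly when $(n,y)=(2,1)$. For each $n$, the ratio is maximized exactly at $y\in\{0,n\}$. The maximum is $e^{-C(n)}/a_n$, and it tends to $\sqrt{2e}$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf-ratio}.
\end{IEEEproof}

The limit $R_n(0)\to\sqrt{2e}$ can already be read off from \cite{XB97} and \eqref{eq:ends}. The work lies in controlling every other output at every $n$.

\subsection{Comparison with the Maximized Likelihood}
\begin{theorem}\label{thm:env}
For all $n\ge1$ and $y\in\{0,\dots,n\}$,
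\begin{equation}
\tfrac15\,e^{-C(n)}M(y)\le P_{Y^\ast}(y)\le e^{-C(n)}M(y).
\end{equation}
The upper bound is an equality at $y=0$ and $y=n$.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:pf-up} and~\ref{sec:pf-low}.
\end{IEEEproof}

This has a meaning in source coding. The code with minimax expected redundancy for Bernoulli sources assigns probability $P_{Y^\ast}(y)/\binom ny$ to a string with $y$ ones. By Theorem~\ref{thm:env}, its regret on \emph{every} string lies between $C(n)$ and $C(n)+\log5$.

\subsection{Capacity Bounds and the Exact Rate of Convergence}
\begin{prop}\label{prop:cap}
For all $n\ge1$, we have $\log s_n<I(X_r;Y_r)\le C(n)\le\log\tilde s_n$.
\end{prop}

\begin{theorem}\label{thm:rate}
For all $n\ge1$,
\begin{equation}
\kl{P_{Y_r}}{P_{Y^\ast}}\le C(n)-I(X_r;Y_r)\le\frac{1.51}{\sqrt n},\qquad
\chi^2(P_{Y^\ast}\|P_{Y_r})\le\frac{5.5}{\sqrt n}.
\end{equation}
Conversely,
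\begin{equation}
\liminf_{n\to\infty}\sqrt n\,\kl{P_{Y_r}}{P_{Y^\ast}}\ge0.54,\qquad
\liminf_{n\to\infty}\sqrt n\,\chi^2(P_{Y^\ast}\|P_{Y_r})\ge2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proposition is proved in Section~\ref{sec:pf-cap}, and the theorem in Section~\ref{sec:pf-rate}.
\end{IEEEproof}

Proposition~4 of \cite{BFBD} converts a $\chi^2$ estimate into a lower bound on the support size. With Theorem~\ref{thm:rate}, it gives order $\sqrt{n\log n}$ in place of $\sqrt{n\log\log n}$. The converse shows that no estimate of this divergence can make that proposition give a larger order.

\section{On the Peak of an Optimal Mixture}\label{sec:peak}
In this section, $f_\theta(y)=e^{\theta y-\Lambda(\theta)}$ are probability densities with respect to a measure on $\mathbb R$ that is not concentrated at one point. Parameters lie in the interior $\Omega$ of the set where $\Lambda$ is finite, and $\E_\theta$ denotes expectation under $f_\theta$.

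\begin{theorem}\label{thm:family}
Let $\Theta\subset\Omega$ be compact, with convex hull $J$. Let $C$ be the capacity of the channel $\theta\mapsto f_\theta$ on $\Theta$, and let $P^\ast$ achieve it. Then, for every $y$,
\begin{equation}\label{eq:family}
\int f_\theta(y)\,dP^\ast(\theta)\le\frac{2\sqrt e}3\,e^{-C}\max_{\theta\in J}f_\theta(y).
\end{equation}
Here $2\sqrt e/3<1.1$. For the Gaussian location family, this factor can be replaced by $1$. No finite factor works for all two-parameter exponential families.
\end{theorem}

For unit-variance Gaussian noise and amplitude $A$, the uniform input gives $C\ge\log(2A/\sqrt{2\pi e})$. The optimal output density is therefore at most $\sqrt e/(2A)$, compared with $e/(2A)$ in \cite{WBD}.

We begin with two scalar inequalities.

\begin{lemma}\label{lem:k}
Let $k(v)=e^v\log(1+\tanh v)$. For all real $v$,
\begin{equation}
k(v)\le\tfrac32(e^v-1)-\tfrac12v\qquad\text{and}\qquad k(v)\le e^v-1-\tfrac16v^3.
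\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $F(v)=\tanh v-\log(1+\tanh v)\ge0$. Then $F(0)=0$ and
\[
k'(v)=e^v(1-F(v)),\qquad F'(v)=e^{-v}\frac{\sinh v}{\cosh^2v}.
\]
Both claims are equalities at $v=0$. It suffices to show that the derivative of the right side minus the left side is nonpositive for $v<0$ and nonnegative for $v>0$.

For the first claim, this derivative is $e^v[F(v)-\frac12(e^{-v}-1)]$. It is positive for $v>0$. For $v<0$, the bound $|F'(v)|\le\frac12e^{-v}$ gives $F(v)\le\frac12(e^{-v}-1)$.

For the second claim, the derivative is $e^vH(v)$, where $H(v)=F(v)-\frac12v^2e^{-v}$ and $H(0)=0$. With $\omega(v)=(\sinh v-1)/\cosh v$,
\[
2e^vH'(v)=\frac{2\sinh v}{\cosh^2v}-2v+v^2=\bigl(v-1+\omega(v)\bigr)\bigl(v-1-\omega(v)\bigr).
\]
For $v<0$ the middle expression is positive, so $H(v)<0$.

Now let $v>0$, and note that $\omega'=(1+\sinh v)/(1+\sinh^2v)$. The first factor increases, and its only zero lies in $(0,1)$. The second factor starts at $0$, decreases, and then increases. Its only positive zero $v_2$ lies in $(1.44,1.5)$, because $\omega(1.44)>0.444$ and $\omega(1.5)<0.481$. So $H$ rises, falls until $v_2$, and then rises again. Both $F$ and $v^2e^{-v}$ increase on $[0,2]$, and therefore
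\[
H(v_2)\ge F(1.44)-\tfrac12(1.5)^2e^{-1.5}>0.255-0.252>0.
\]
Thus $H>0$ on $(0,\infty)$.
\end{IEEEproof}

The next proposition is the key step. At a peak of the ratio of a mixture to the maximized likelihood, the posterior is centered. The mixture can then be compared with a symmetric two-point mixture, and the KKT equality at the nearest support point limits the height of the peak.

\begin{prop}\label{prop:peak}
Let $\mu\ne0$ be a finite measure with compact support in $\Omega$. Let $p\ge\int f_\theta\,d\mu$ satisfy $\E_\theta\log(p/f_\theta)=0$ for all $\theta\in\supp(\mu)$. Suppose that $\theta_0\in\Omega$ satisfies
\begin{equation}\label{eq:center}
\int(\theta-\theta_0)\,e^{-\kl{f_{\theta_0}}{f_\theta}}\,d\mu(\theta)=0.
\end{equation}
Let $\theta_1$ be a point of $\supp(\mu)$ nearest to $\theta_0$, and define
\[
\delta=\log\int e^{-\kl{f_{\theta_0}}{f_\theta}}d\mu(\theta),\qquad
\rho=\kl{f_{\theta_0}}{f_{\theta_1}},\qquad
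V=(\theta_1-\theta_0)(Y-\E_{\theta_0}Y).
\]
Then $p\ge e^\delta f_{\theta_0}$, $\;\delta+\rho\le\log2$, $\;e^\delta\le2\sqrt e/3$, and
\begin{equation}\label{eq:skew}
e^\rho\delta\le-\tfrac12\rho^2-\tfrac16\E_{\theta_0}V^3.
\end{equation}
\end{prop}
\begin{IEEEproof}
Put $y_0=\E_{\theta_0}Y$ and $\lambda=\theta_1-\theta_0$. We have
\begin{equation}\label{eq:tilt}
f_\theta(y)=f_{\theta_0}(y)\exp\bigl((\theta-\theta_0)(y-y_0)-\kl{f_{\theta_0}}{f_\theta}\bigr).
\end{equation}
Draw $\theta$ from the probability measure $e^{-\delta-\kl{f_{\theta_0}}{f_\theta}}d\mu(\theta)$, and let $T=\theta-\theta_0$. Then $\E T=0$ and $|T|\ge|\lambda|$. Outside $(-|\lambda|,|\lambda|)$, a convex function lies above its secant through $\pm\lambda$, or above its tangent if $\lambda=0$. Hence $\E e^{Tz}\ge\cosh(\lambda z)$ for all $z$, and
\[
p(y)\ge e^\delta f_{\theta_0}(y)\cosh\bigl(\lambda(y-y_0)\bigr)\ge e^\delta f_{\theta_0}(y).
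\]
By \eqref{eq:tilt}, $f_{\theta_1}=f_{\theta_0}e^{V-\rho}$. So $\log(p/f_{\theta_1})\ge\delta+\rho-\log(1+\tanh V)$. Taking the expectation under $f_{\theta_1}$ gives
\begin{equation}
\delta+\rho\le\E_{\theta_1}\log(1+\tanh V)=e^{-\rho}\,\E_{\theta_0}k(V).
\end{equation}
In particular, $\delta+\rho\le\log2$.

Next, $\E_{\theta_0}V=0$ and $\E_{\theta_0}e^V=e^\rho$. The first bound of Lemma~\ref{lem:k} gives
\[
\delta\le\tfrac32(1-e^{-\rho})-\rho\le\tfrac12-\log\tfrac32.
\]
The second bound gives \eqref{eq:skew}, because $\rho e^\rho-e^\rho+1\ge\rho^2/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:family}]
Take $\mu=e^CP^\ast$ and $p=\int f_\theta\,d\mu$. Since $\log p$ grows at most linearly, $\E_\theta\log(p/f_\theta)$ is continuous in $\theta$. By the KKT equality, it vanishes on all of $\supp(\mu)$.

Let $\hat\theta(y)$ maximize $f_\theta(y)$ over $J$, and put $G(y)=p(y)/f_{\hat\theta(y)}(y)$ for $y\in\mathbb R$. By strict convexity of $\Lambda$, the function $G$ is differentiable, with
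\[
G'(y)=\int(\theta-\hat\theta(y))\frac{f_\theta(y)}{f_{\hat\theta(y)}(y)}\,d\mu(\theta).
\]
This is nonnegative to the left of the interval $\Lambda'(J)$ and nonpositive to its right. So $G$ has a global maximum at $y_0=\Lambda'(\theta_0)$ for some $\theta_0\in J$. By \eqref{eq:tilt}, the equation $G'(y_0)=0$ is \eqref{eq:center}, and $G(y_0)=e^\delta$. Proposition~\ref{prop:peak} now gives \eqref{eq:family}. In the Gaussian case $\E_{\theta_0}V^3=0$, so \eqref{eq:skew} gives $\delta\le0$.

For two parameters, take distinct unit vectors $b_1,\dots,b_K\in\mathbb R^2$. Let the base measure have mass $1$ at each $b_j$ and mass $e^t$ at the origin. Let $\Theta$ be the disc $|\theta|\le t$, and let $t\to\infty$. Uniformly on $\Theta$, we have $\sum_je^{\langle\theta,b_j\rangle-t}\le1+o(1)$. So every input produces the origin with probability at least $\frac12-o(1)$.

The inputs $tb_j$ approach a $K$-ary erasure channel with erasure probability $\frac12$, so $C\ge\frac12\log K-o(1)$. Since probabilities are at most one, the factor needed at the origin is at least $\frac12\sqrt K-o(1)$. Here $K$ is arbitrary.
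\end{IEEEproof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cap}}\label{sec:pf-cap}
Since $r\ge0$, Lemma~\ref{lem:q0} and the dual formula for capacity give $e^{C(n)}\le\sum_yq_0(y)$. By \eqref{eq:q0P}, this sum is at most $2+s_n(1-2a_n)=\tilde s_n$.

Given $Y_r=y$, the input is $\mathrm{Beta}(y+\frac12,n-y+\frac12)$, so $\E[\log X_r\mid Y_r=y]=\psi(y+\frac12)-\psi(n+1)$. By symmetry,
\[
I(X_r;Y_r)=2\,\E\bigl[Y_r\psi(Y_r+\tfrac12)-\log\Gamma(Y_r+\tfrac12)\bigr]-n\psi(n+1)+\log(\pi\,n!).
\]
By \eqref{eq:psi} and $\gamma>1$, the bracket exceeds $Y_r-\frac12\log(2\pi)$. Hence
\[
I(X_r;Y_r)>n-n\psi(n)-1+\log\frac{n!}2=\log\frac{s_n}{\beta(n)}>\log s_n.
\]

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:env}}\label{sec:pf-up}
The outputs $0$ and $n$ are covered by \eqref{eq:ends}, so let $n\ge2$. Let $\mu$ be the restriction of $e^{C(n)}P_{X^\ast}$ to $(0,1)$. It is nonzero because $q(1)>0$. Define
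\[
G(x)=\int e^{-n\,d(x\|t)}\,d\mu(t),\qquad x\in(0,1).
\]
Then $G(y/n)=q(y)/M(y)$ for $1\le y\le n-1$.

The function $G$ increases to the left of all atoms of $\mu$ and decreases to their right. It therefore has a global maximum at some $x_0\in(0,1)$. In the natural parameter $\theta=\log(x/\bar x)$, the equation $G'(x_0)=0$ is \eqref{eq:center}. So Proposition~\ref{prop:peak} applies with $p(y)=q(y)/\binom ny$ and $e^\delta=G(x_0)$. Let $x_1$ correspond to $\theta_1$, and put $\lambda=\theta_1-\theta_0$.

Suppose that $\delta>0$. Then $\rho<\log2$, and \eqref{eq:skew} gives
\begin{equation}\label{eq:contra}
3\rho^2<-\lambda^3nx_0\bar x_0(1-2x_0).
\end{equation}
Thus $\lambda(1-2x_0)<0$. After a reflection, we may assume $x_1<x_0<\frac12$.

For $s\in[0,1]$, let $v(s)$ be the Bernoulli variance at natural parameter $\theta_0+s\lambda$. It is decreasing and log-concave in $s$. By Taylor's formula,
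\begin{equation}\label{eq:taylor}
\rho=n\lambda^2\int_0^1(1-s)v(s)\,ds\ \ge\ n\lambda^2\int_0^1s\,v(s)\,ds=n\,d(x_1\|x_0).
\end{equation}
Now use the last equality in \eqref{eq:shift}, together with $q\ge e^\delta W_{x_0}$:
\[
0=\E_{x_1}g_{x_1}(S+1)\ge\delta+\log\frac{x_0}{x_1}-(n-1)\,d(x_1\|x_0).
\]
Since $d\log x/d\theta=\bar x$, it follows that
\begin{equation}\label{eq:rho1}
|\lambda|\bar x_0\le\log\frac{x_0}{x_1}<\rho<\log2.
\end{equation}
In particular, $v(1)/v(0)\ge x_1/x_0>\frac12$. Log-concavity gives $v(s)\ge2^{-s}v(0)\ge(1-s)x_0\bar x_0$. So \eqref{eq:taylor} yields $3\rho\ge n\lambda^2x_0\bar x_0$. Multiplying by $\rho>|\lambda|\bar x_0$ from \eqref{eq:rho1}, we get
\[
3\rho^2>|\lambda|^3nx_0\bar x_0(1-x_0),
\]
which contradicts \eqref{eq:contra}. Hence $\delta\le0$, that is, $u\ge0$.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:env}}\label{sec:pf-low}
We first strengthen the upper bound next to the boundary.

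\begin{lemma}\label{lem:one}
For $n\ge2$, we have $u(1)=u(n-1)\ge\frac12$.
\end{lemma}
\begin{IEEEproof}
Let $x\in(0,1)$ be the smallest positive support point. For $t\ge x$, the ratio $W_t(y)/W_x(y)$ is nondecreasing in $y$. The atom at $0$ contributes only to $y=0$. Hence $g_x(y)\ge g_x(1)$ for $y\ge1$.

Put $N=n-1$, $\lambda=-N\log\bar x$, $B=\lambda/(1-e^{-\lambda})$ and $b=B-\lambda$. By \eqref{eq:ends}, $g_x(0)=n\lambda/N$. So \eqref{eq:shift} gives
\[
0=\E_xg_x(S)\ge e^{-\lambda}\frac{n\lambda}N+(1-e^{-\lambda})g_x(1),
\]
that is, $g_x(1)\le-(1+1/N)b$. By Jensen's inequality,
\[
\frac{Nx}\lambda=\int_0^1e^{-\lambda t/N}dt\le B^{-1/N}.
\]
Also $n\log(n/N)\le1+\frac1{2N}$. Therefore
\begin{align*}
-u(1)&=g_x(1)+\log(Nx)-\lambda+n\log\frac nN\\
&\le\bigl[1+\log\lambda-B\bigr]+\frac1N\Bigl[\frac12-\log B-b\Bigr].
\end{align*}

The function $B=\frac\lambda2+\frac\lambda2\coth\frac\lambda2$ is convex in $\lambda$ and at least $1+\frac\lambda2$. Thus
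\[
\log B+b\ge\log(1+\tfrac\lambda2)+\max\{0,1-\tfrac\lambda2\}\ge\log2,
\]
and the second bracket is negative. The tangent to $B$ at $\lambda=\log4$ gives
\[
B\ge\tfrac49\log^24+\bigl(\tfrac43-\tfrac49\log4\bigr)\lambda\ge0.85+0.71\lambda.
\]
So the first bracket is at most $-\log0.71-0.85<-\frac12$.
\end{IEEEproof}

The next step turns upper bounds on $q$ at the other outputs into a lower bound at $y$. For $n\ge4$, $1\le y\le n-1$ and $x=y/n$, define
\begin{align}
\kappa_n&=\frac{13}{24}+\frac1{6n(n-2)},\\
\varepsilon_n(y)&=\bigl[y-x-\kappa_n(y+1-2x)\bigr]\bar x^{n-1}-\frac12\bar x^{2n}-\frac{11}{24}(y-1)(y-2x)\bar x^{n-2},\\
U_n(y)&=1+\kappa_n+\varepsilon_n(y)+\varepsilon_n(n-y).\label{eq:U}
\end{align}

\begin{prop}\label{prop:low}
For $n\ge4$ and $1\le y\le n-1$, we have $u(y)\le U_n(y)\le1+\kappa_n$.
\end{prop}
\begin{IEEEproof}
Fix $x=y/n$ and write $g=g_x$, so that $g(y)=-u(y)$. Define
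\[
\nu(z)=\frac{(z-y)(z-y+2x-1)}{nx\bar x}\,W_x(z),\qquad z=0,\dots,n.
\]
This is a probability mass function, because $|2x-1|<1$ and $Y$ has mean $y$ and variance $nx\bar x$.

Let $h(z)=(z-y+2x-1)g(z)$. Convexity gives $(z-y)(g(z+1)-g(z))\ge g(z)-g(y)$, so
\[
h(z+1)-h(z)\ge2\bar x\,g(z)+2x\,g(z+1)-g(y).
\]
By \eqref{eq:stein}, \eqref{eq:split} and Lemma~\ref{lem:kkt},
\begin{equation}\label{eq:key}
\sum_z\nu(z)g(z)=\E_x[h(S+1)-h(S)]\ge2\,\E_xg(Y)+u(y)\ge u(y).
\end{equation}
We split $g=\log(q_0/W_x)+\log(q/q_0)$ and bound the two averages.

Differentiating twice shows that $\nu=W_x+\frac{x\bar x}n\partial_x^2W_x$. By Lemma~\ref{lem:q0},
\[
\E_t\log\frac{q_0(Y)}{W_x(Y)}=n\,d(t\|x)+r(t)+r(1-t).
\]
Apply $1+\frac{x\bar x}n\partial_t^2$ at $t=x$. The first term contributes $1$. For the second term, \eqref{eq:r} gives
\[
\frac{x\bar x}n\,r''(x)=(y-1)\bar x^{n-1},\qquad r(x)\le\bar x^n-\tfrac12\bar x^{2n}.
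\]
The inequality uses $1/j\le1/n$ for $n\le j<2n$ and $1/j\le1/(2n)$ for $j\ge2n$. The third term is the mirror image of the second. Hence
\begin{equation}\label{eq:part1}
\sum_z\nu(z)\log\frac{q_0(z)}{W_x(z)}\le1+\bigl[(y-x)\bar x^{n-1}-\tfrac12\bar x^{2n}\bigr]+\bigl[(n-y-\bar x)x^{n-1}-\tfrac12x^{2n}\bigr].
\end{equation}

Next, $\log(q/q_0)=\log(M/q_0)-u$ vanishes at $0$ and $n$. By \eqref{eq:q0M} and $u\ge0$, it is at most $\kappa_n$ on $\{2,\dots,n-2\}$. By \eqref{eq:q0M} and Lemma~\ref{lem:one}, it is at most $\kappa_n+\frac1{24}-\frac12$ at $1$ and $n-1$. Thus
\begin{equation}\label{eq:part2}
\sum_z\nu(z)\log\frac{q(z)}{q_0(z)}\le\kappa_n-\kappa_n[\nu(0)+\nu(n)]-\tfrac{11}{24}[\nu(1)+\nu(n-1)].
\end{equation}
Here $\nu(0)=(y+1-2x)\bar x^{n-1}$ and $\nu(1)=(y-1)(y-2x)\bar x^{n-2}$. The values $\nu(n)$ and $\nu(n-1)$ are their mirror images. Adding \eqref{eq:part1} and \eqref{eq:part2}, and using \eqref{eq:key}, gives $u(y)\le U_n(y)$.

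Finally, $\kappa_n\ge\frac12$ implies
\[
\varepsilon_n(y)\le(y-1)\bar x^{n-2}\bigl[\tfrac12\bar x-\tfrac{11}{24}(y-2x)\bigr]\le0,
\]
because $y-2x\ge2\bar x$ when $y\ge2$.
\end{IEEEproof}

For $n\ge4$, we conclude that $u\le1+\kappa_4=25/16<\log5$. For $n=2$ and $n=3$, the inequality $\E_{1/2}\,g_{1/2}(Y)\ge0$ and \eqref{eq:ends} give
\begin{equation}\label{eq:small}
q(1)\ge\tfrac18\quad(n=2),\qquad q(1)=q(2)\ge\tfrac3{16}\quad(n=3).
\end{equation}
In these cases $M(1)$ is $\frac12$ and $\frac49$, respectively, so again $q\ge M/5$. This proves Theorem~\ref{thm:env}.

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{sec:pf-ratio}
By \eqref{eq:ends}, $R_n(0)=R_n(n)=e^{-C(n)}/a_n=\sqrt{2e}\,s_ne^{-C(n)}$. Proposition~\ref{prop:cap} and $a_n\le\frac12$ give
\begin{equation}\label{eq:R0}
1\le\frac{\sqrt{2e}}{1+(2\sqrt{2e}-2)a_n}\le R_n(0)<\sqrt{2e}.
\end{equation}
In particular, $R_n(0)\to\sqrt{2e}$. For $1\le y\le n-1$, Theorem~\ref{thm:env} and \eqref{eq:MP} give $R_n(y)\le8e^{-3/2}s_ne^{-C(n)}<R_n(0)$. This proves all claims about the maximum.

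For the minimum, \eqref{eq:R0} leaves only $1\le y\le n-1$. When $n\ge4$, Propositions~\ref{prop:cap} and~\ref{prop:low} give
\begin{equation}\label{eq:Rlow}
R_n(y)\ge\frac{e^{-U_n(y)}}{\tilde s_n}\,\frac{M(y)}{P_{Y_r}(y)}.
\end{equation}

Let $n\ge9$. Since $\kappa_n$ and $a_n$ decrease, \eqref{eq:MP} yields
\[
R_n(y)\ge\frac{e^{-1/2-\kappa_9}}{1+(2\sqrt{2e}-2)a_9}>\frac{0.3519}{1.494}>0.2355>\frac4{17}=0.23529\ldots
\]

For $4\le n\le8$, we evaluate the closed forms in \eqref{eq:U} and \eqref{eq:Rlow}. By symmetry it suffices to take $y\le n/2$. In the table, $U_n$ and $\tilde s_n$ are rounded up, and the other entries are rounded down.
\begin{center}
\begin{tabular}{c|l|c|c|c}
$n$ & $U_n(1),\dots,U_n(\lfloor n/2\rfloor)$ & $\tilde s_n$ & $\min_yM/P_{Y_r}$ & lower bound on $R_n$\\ \hline
4 & 1.401, 1.424 & 2.711 & 2.666 & 0.236\\
5 & 1.441, 1.397 & 2.886 & 2.949 & 0.241\\
6 & 1.456, 1.436, 1.373 & 3.044 & 3.200 & 0.245\\
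7 & 1.457, 1.461, 1.408 & 3.190 & 3.437 & 0.249\\
8 & 1.456, 1.468, 1.437, 1.437 & 3.327 & 3.657 & 0.253
\end{tabular}
\end{center}
Every entry of the last column exceeds $4/17$.

For $n=3$, \eqref{eq:small} gives $P_{Y^\ast}(1)=q(1)/(2+2q(1))\ge3/38$. Since $P_{Y_r}(1)=3/16$, we get $R_3(1)=R_3(2)\ge8/19$.

For $n=2$, we have $C(2)=\log(17/8)$ \cite{ZFBD}. By \eqref{eq:ends}, $P_{Y^\ast}(1)=1/17$. Since $P_{Y_r}(1)=1/4$, we get $R_2(1)=4/17$.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:pf-rate}
Averaging the KKT inequality over $X_r$ gives $I(X_r;Y_r)+\kl{P_{Y_r}}{P_{Y^\ast}}\le C(n)$. By Proposition~\ref{prop:cap},
\[
C(n)-I(X_r;Y_r)\le\log\frac{\tilde s_n}{s_n}\le(2\sqrt{2e}-2)a_n\le\frac{1.503}{\sqrt n}.
\]
Let $\Phi(t)=t-1-\log t\ge0$. Then
\begin{equation}\label{eq:sums}
\kl{P_{Y_r}}{P_{Y^\ast}}=\sum_yP_{Y_r}(y)\Phi(R_n(y)),\qquad
\chi^2(P_{Y^\ast}\|P_{Y_r})=\sum_yP_{Y_r}(y)(R_n(y)-1)^2.
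\end{equation}
We compare these sums as in \cite[Prop.~2]{BFBD}. The quotient
\[
\frac{\Phi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{(1-s+st)^2}\,ds
\]
decreases in $t$. So $(t-1)^2\le3.656\,\Phi(t)$ for $0<t\le\sqrt{2e}$. Theorem~\ref{thm:ratio} and $3.656\cdot1.503<5.5$ give the $\chi^2$ bound.

For the converse, keep only the terms $y=0$ and $y=n$ in \eqref{eq:sums}. By \eqref{eq:R0}, the two lower limits are at least
\[
\frac{2\,\Phi(\sqrt{2e})}{\sqrt\pi}>0.54\qquad\text{and}\qquad\frac{2(\sqrt{2e}-1)^2}{\sqrt\pi}>2.
\]

\section{Conclusion}
The ratio of the optimal binomial output to the Jeffreys mixture lies in $[4/17,\sqrt{2e})$, and neither end of this interval can be moved. The two boundary outputs attain the maximum ratio for every $n$. They also account for a fixed fraction of the two divergences, which have order $n^{-1/2}$.

We have not determined the best universal factor in Theorem~\ref{thm:family}, which lies between $1$ and $2\sqrt e/3$. The limiting behavior of $\min_yR_n(y)$ and the leading constants in Theorem~\ref{thm:rate} are also left open. Finally, one may ask whether the upper bound of Theorem~\ref{thm:env} holds for the multinomial channel. The two-parameter example shows that a proof would need more than the exponential-family structure.

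\end{document}
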